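# Memorization in Over-Parameterized Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what gradient descent returns when it minimizes the over-parameterized, Nesterov-smoothed hinge loss on noisy labels until no margin is violated. Small initialization is usually associated with an $\ell_1$ bias, so the natural guess is the maximum $\ell_1$-margin classifier. We show that this guess is wrong, however small the initialization. On $n$ Gaussian samples in dimension $p$, the maximum $\ell_1$-margin classifier spreads the noise over at least order $n$ irrelevant features and has error of order $(\log p)^{-1/2}$. Gradient descent concentrates the noise on order $n(\log\log p)^2/\log p$ features, which is within a factor $O((\log\log p)^2)$ of what any separating classifier needs. Its error is of order $(\log\log p)^{-1/2}$. For both quantities we prove matching upper and lower bounds. The algorithm therefore behaves like an approximate $\ell_0$ minimizer, and it overfits benignly, but exponentially more slowly than its explicit $\ell_1$ counterpart.

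## 1 Introduction

Gradient descent on an over-parameterized model selects one solution among many, and this choice is often described by a penalty that appears nowhere in the objective. The standard example is the factorization $\beta=w\odot w-v\odot v$. With small initialization it yields the minimum $\ell_1$-norm interpolator under the square loss [2]. Under exponentially tailed losses it is associated with the maximum $\ell_1$-margin direction [3, 4].

Sui, He and Bai [1] brought this factorization to support vector machines (SVMs). They smooth the hinge loss by Nesterov's method, which introduces a dual vector $\mu_t$, and they study the iterates in an early-stopping window. Their algorithm also has a second way to stop: it halts when $\mu_t=0$. This rule needs no tuning, but their analysis does not describe the classifier that it selects.

We ask what that classifier is when the labels are noisy, as they are in the simulations of [1]. Known characterizations of implicit bias give no answer. The hinge loss vanishes on a polyhedron, and a sample that once violated its margin keeps its accumulated dual weight after the margin becomes slack. Complementary slackness can therefore fail, and the limit depends on the whole trajectory.

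### 1.1 Our Contributions

First, we find the order of the estimation error at the stopping point. It is $(\log\log p)^{-1/2}$, uniformly over all sufficiently small initializations. The result concerns the discrete algorithm and requires no lower bound on the nonzero entries of the signal.

Second, we identify the cause of this rate. The noise is stored on effectively $n(\log\log p)^2/\log p$ coordinates, while every separating classifier needs order $n/\log p$. The stopping point is thus much sparser than the maximum $\ell_1$-margin classifier, and it attains a vanishing fraction of the optimal $\ell_1$ margin.

Third, we give a method for analyzing an interpolator without a variational description. We confine the accumulated dual vector to a set of small Gaussian complexity and read the sorted weights from Gaussian order statistics.

### 1.2 Related Work

The closest result is due to Stojanovic, Donhauser and Yang [5]. They prove that the maximum $\ell_1$-margin classifier has error of order $1/\sqrt{\log(p/n)}$ on noisy Gaussian data. The regression analogue is in [6]. Both proofs apply Gaussian comparison to the convex program that defines the estimator, and no such program is available here.

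Chatterji and Long [7] show that sparse interpolators pay for their sparsity in regression. Our lower bound uses the same principle, and the main work is to prove that gradient descent is as sparse as claimed. They also propose studying benign overfitting in diagonal networks. Zhou and Ge [8] obtain near-optimal interpolation in regression by adding a linear term to the factorization. George et al. [9] study overfitting under the hinge loss for shallow ReLU networks.

On the optimization side, Moroshko et al. [4] describe how the bias under the exponential loss depends jointly on initialization and training accuracy. Pesme and Flammarion [10] describe the successive activation of coordinates under the square loss. Recent work such as [11] studies the generalization of diagonal networks through minimum-norm interpolators. Our results show that, for the hinge loss, substituting the minimum $\ell_1$-norm interpolator gives the wrong rate.

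Several tools are borrowed. The exponential form of the iterates and the potential bound in Lemma 1 come from the analysis of Winnow [12, 13]. Proposition 1 uses restricted strong convexity in the manner of [14]. The concentration of exponential weights on a few extreme Gaussian scores is the freezing mechanism of Derrida's random energy model [15].

## 2 Model and Algorithms

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product. For a vector $z$, the $r$-th largest absolute entry is $|z|_{(r)}$, and $M_r(z)=r^{-1}\sum_{j\le r}|z|_{(j)}$. The letter $g$ denotes a standard Gaussian scalar or vector. For a set $T$, let
$$\Gamma(T)=\mathbb E\sup_{z\in T}|\langle g,z\rangle|,\qquad \operatorname{rad}T=\sup_{z\in T}\|z\|.$$
The positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on the fixed quantities $f,\rho,\epsilon$ introduced below. Throughout, $n$ is sufficiently large, and "with high probability" means with probability tending to one as $n\to\infty$.

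### 2.2 Gradient descent and its stopping point

Given samples $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, let $A$ be the $n\times p$ matrix with rows $y_ix_i^T$. Smoothing the hinge loss with parameter $\gamma=\rho/n$ produces the dual vector
$$\mu(\beta)_i=\psi\big((A\beta)_i\big),\qquad \psi(z)=\operatorname{median}\Big(0,\frac{1-z}{\rho},1\Big).$$
The algorithm of [1] starts from $w_0=v_0=\alpha\mathbf 1$. With $\beta_t=w_t\odot w_t-v_t\odot v_t$, $\mu_t=\mu(\beta_t)$ and $G_t=A^T\mu_t/n$, it iterates
$$w_{t+1}=w_t+2\eta\, G_t\odot w_t,\qquad v_{t+1}=v_t-2\eta\, G_t\odot v_t.\tag{1}$$
We call $\hat\beta=\lim_t\beta_t$ the *stopping point*. If $\mu_t=0$ at a finite time, the iterates no longer move and $\hat\beta$ is the returned vector. Otherwise, we will show that the rule is met in the limit. Our benchmark is the maximum $\ell_1$-margin classifier
$$\tilde\beta\in\arg\min\{\|\beta\|_1: A\beta\ge\mathbf 1\}.$$

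## 3 Theoretical Analysis

Let $u$ be the true direction, a unit vector with support $S$ of size $s$. We measure a classifier by two quantities.

**Definition 1.** The *error* of $\beta$ and its *effective number of irrelevant features* are
$$\operatorname{err}(\beta)=\Big\|\frac{\beta}{\|\beta\|}-u\Big\|,\qquad k_{\rm eff}(\beta)=\frac{\|\beta_{S^c}\|_1^2}{\|\beta_{S^c}\|^2}.$$

For standard Gaussian covariates, $\operatorname{err}(\beta)$ has the order of the probability of disagreeing with the Bayes rule. We fix $\epsilon\in(0,1)$ and $\rho\in(0,1]$ and make two assumptions.

**Assumption 1.** The samples are i.i.d., with $x\sim N(0,I_p)$ and $\mathbb P(y=1\mid x)=f(x^Tu)$. The fixed link $f$ satisfies $f(-z)=1-f(z)$, and $ce^{-Cz^2}\le f(-z)<1/2$ for $z>0$. Moreover, $p\ge n^{1+\epsilon}$ and $s\log p\le n^{c_0}$, where $c_0=c_0(f,\rho,\epsilon)\le 1/10$ is a sufficiently small positive constant.

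**Assumption 2.** The parameters satisfy $\gamma=\rho/n$,
$$0<\alpha\le n^{-1/4}(n/p)^{1+\epsilon},\qquad 0<\eta\le \frac1{nL},\qquad\text{where } L=\log\alpha^{-2}.$$

Assumption 1 includes logistic labels, probit labels and random label flips. Assumption 2 allows every $\alpha\le p^{-1-\epsilon}$. When $p$ is polynomial in $n$, taking $\epsilon$ small covers the whole range $\alpha\lesssim1/p$ of [1]. Our step size is smaller than the one required there.

**Theorem 1.** *Under Assumptions 1 and 2, with high probability the stopping point exists, satisfies $\mu(\hat\beta)=0$, and obeys*
$$\operatorname{err}(\hat\beta)\asymp\frac1{\sqrt{\log\log p}},\qquad k_{\rm eff}(\hat\beta)\asymp\frac{n(\log\log p)^2}{\log p}.$$
*The same two estimates hold for all but $O(\sqrt n\,L\log p/\eta)$ of the iterates $\beta_t$.*

The constants do not depend on $\alpha$, so shrinking the initialization does not improve the rate.

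For comparison, [5, Theorem 2] gives $\operatorname{err}(\tilde\beta)\asymp1/\sqrt{\log(p/n)}$ for the three noise models above, when $s\lesssim n/\log^4(p/n)$ and $Cn\le p\le\exp(cn^{1/5})$. Under Assumption 1 this holds with high probability. If $\log p=n^{c_0/2}$, for example, the error of $\tilde\beta$ decays polynomially in $n$, while that of $\hat\beta$ is of order $1/\sqrt{\log n}$. The next theorem compares the two classifiers geometrically.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold with high probability.*

1. *Every $\beta\ne0$ with $A\beta\ge0$ has at least $cn/\log p$ nonzero entries.*
2. *If $\alpha\le p^{-4\log n}$, then keeping only the $Cn(\log\log p)^2/\log p$ entries of $\hat\beta$ of largest magnitude leaves every margin at least $1/2$.*
3. *$\|\hat\beta\|_1\ge c\sqrt{\log\log p}\,\|\tilde\beta\|_1$.*
4. *For logistic labels, probit labels or random flips, $k_{\rm eff}(\tilde\beta)\ge cn$.*

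**Proof Sketch.** Put $\eta'=4\eta/n$ and
$$\lambda_t=\eta'\sum_{i<t}\mu_i,\qquad \theta_t=A^T\lambda_t,\qquad N_t=\|w_t\|^2+\|v_t\|^2,\qquad h_t=(\beta_t)_{S^c}.$$
The large weights satisfy $|\beta_{t,j}|\approx\alpha^2e^{|\theta_{t,j}|}$. In a first stage, $\lambda_t$ grows along a direction that is independent of the irrelevant features, until about $n/\log p$ of them have become influential. After that, $\|\lambda_t\|$ has almost no room to grow. Since every entry of $\lambda_t$ is nondecreasing, its direction has almost no room to turn. The noise must therefore be fitted by features that were already near the top of the ranking.

To state this precisely, let $W_i=y_ix_i^Tu$. Choose $\nu>0$ with $\mathbb E[W\psi(\nu W)]=0$ (see Appendix A), and set
$$\beta^*=\nu u,\qquad\mu^*=\mu(\beta^*),\qquad \bar\mu=\mu^*/\|\mu^*\|.$$
Let $Z$ consist of the $p'=p-s$ columns of $A$ outside $S$, and let $b=Z^T\bar\mu$. Define $k_*,\ell,a,a'$ by
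$$k_*=\Big\lceil\frac n{\log p}\Big\rceil,\qquad p'\,\mathbb P(|g|>\ell)=k_*,\qquad \alpha^2e^{a\ell^2}=k_*^{-1/2},\qquad a'=a(1-5/\ell).$$
Then $\ell^2=(2+o(1))\log(p/n)$, and the assumptions give
$$\ell^2\asymp\log p,\quad \sqrt{k_*}\asymp\frac{\sqrt n}{\ell},\quad a'\ge1+\frac\epsilon2,\quad a\ell^2\le L\le Ca\ell^2,\quad N_0\le2n^{1/2-\epsilon}.\tag{2}$$
The parameter $a$ may be arbitrarily large. Finally, let $J=\{j\notin S:|b_j|\ge\ell-\sqrt\ell\}$ and
$$\mathcal B=\big\{\beta:\ \|\beta\|=1,\ \ \|\beta\|_1\le\sqrt{k_*}\log^2\ell,\ \ \|\beta_{J^c}\|_1\le\sqrt{k_*}\,\ell^{-1/4}\big\}.$$
The following propositions hold with high probability under Assumptions 1 and 2.

**Proposition 1** (Analyzing the First Stage). *There is $t_0\le\sqrt nL/\eta$ with*
$$\|\lambda_{t_0}-a\ell\bar\mu\|\le Ca/\ell,\qquad N_{t_0}\le Ca\sqrt{k_*}.$$

**Proposition 2** (Analyzing Near-Separators). *There is a constant $D_*$ with the following property. If $D_*\le D\le\frac1{10}\log\ell$, $\beta/\|\beta\|\in\mathcal B$ and $\|\mu(\beta)\|_1\le ne^{-D}$, then*
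$$\|\beta\|\ge c,\qquad\operatorname{err}(\beta)\le C/\sqrt D,\qquad\|\beta_{S^c}\|_1\ge c\sqrt{k_*D}\,\|\beta\|.$$

**Proposition 3** (Analyzing Memorization). *There is an integer $k\asymp k_*\log^2\ell$ such that for every $t\ge t_0$ we have $\|\lambda_t\|\le2a\ell$, $\beta_t/\|\beta_t\|\in\mathcal B$, and*
$$|h_t|_{(r)}\le\frac{\|h_t\|}{\sqrt k}\Big(\frac kr\Big)^{a'}\qquad\text{for all } r\ge k.\tag{3}$$

## 4 Conclusion

Run to its own stopping rule, the over-parameterized SVM fits label noise with nearly the fewest possible features and pays for this with a doubly logarithmic error rate. The results are asymptotic, and we make no claim about their constants at moderate sample sizes. The proof uses isotropic Gaussian covariates, a small step size and a fixed smoothing width $\gamma n$. It also needs $a'>1$, so that the power law (3) is summable. We expect the noise to spread over many more features at larger initializations, but we do not prove this.

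# Appendix

Appendix A describes the dynamics. Appendix B derives the theorems from the propositions. Appendix C contains the technical lemmas and proves the propositions.

## A Gradient Descent Dynamics

Row $i$ of $A$ is $W_iu$ plus an independent standard Gaussian vector in $u^\perp$. In particular, $Z$ has i.i.d. standard Gaussian entries and is independent of the remaining columns $A_S$, which determine $\mu^*$.

The density of $W$ is $2f$ times the standard Gaussian density, and $|W|$ has the law of $|g|$. The continuous function $\nu\mapsto\mathbb E[W\psi(\nu W)]$ equals $\mathbb EW>0$ at zero and tends to $\mathbb E[W;W<0]<0$ at infinity. Hence the constant $\nu$ exists, and $\mathbb E A^T\mu^*=0$.

**Lemma 1.** *Suppose every column of $A$ has squared norm at most $2n$. If $\|\lambda_t\|\le L$, then $N_t\le3\sqrt nL$ and $\|\theta_t\|_\infty\le CL$. Moreover, for all $j$ and all $t'\le t$,*
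$$\alpha^2(e^{|\theta_{t,j}|-1}-1)\le|\beta_{t,j}|\le\alpha^2e^{|\theta_{t,j}|},\tag{4}$$
$$\|\beta_t\|_1\le N_t\le N_{t'}+2\|\lambda_t-\lambda_{t'}\|_1,\tag{5}$$
$$N_t\le N_0+6L+\eta'\sum_{i<t}\langle\mu_i,A\beta_i\rangle.\tag{6}$$

*Proof.* By Cauchy–Schwarz, $G_{i,j}^2\le2\|\mu_i\|_1/n\le 2$. Therefore
$$8\eta^2\sum_{i<t}G_{i,j}^2\le4\eta\|\lambda_t\|_1\le4/\sqrt n\le1.$$
Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, both $w_{t,j}^2e^{-\theta_{t,j}}$ and $v_{t,j}^2e^{\theta_{t,j}}$ lie in $[\alpha^2/e,\alpha^2]$. This proves (4).

Squaring (1) gives
$$N_{i+1}-N_i\le\eta'\langle\mu_i,A\beta_i\rangle+2\eta N_i\cdot\eta'\|\mu_i\|_1.$$
Also $\langle\mu_i,A\beta_i\rangle\le\|\mu_i\|_1$, because $\psi$ vanishes on $[1,\infty)$. By induction on $i\le t$, we get $N_i\le N_0+2\|\lambda_i\|_1\le3\sqrt nL$ and $2\eta N_i\le6/\sqrt n\le1$. Summing yields (5) and (6). Finally, $e^{|\theta_{t,j}|}\le eN_t/\alpha^2$, which bounds $\theta_t$. ∎

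## B Proof of Theorems 1 and 2

*Proof of Theorem 1.* By Proposition 3,
$$\eta'\sum_t\|\mu_t\|_1\le\sqrt nL.\tag{7}$$
Hence $\sum_t|G_{t,j}|<\infty$ for each $j$, so the products in (1) converge. By continuity, $\mu(\hat\beta)=0$. In particular $\hat\beta\neq0$, and both (3) and membership in $\mathcal B$ pass to the limit.

Let $\beta$ be $\hat\beta$, or any iterate with $t\ge t_0$ and $\|\mu_t\|_1\le n/\log p$. By (7) and the bound on $t_0$, this excludes $O(\sqrt nL\log p/\eta)$ iterates. Write $h=\beta_{S^c}$. Cauchy–Schwarz on the $k$ largest entries and (3) on the others give
$$\|h\|_1\le C\sqrt{k_*}\,\log\ell\,\|h\|.$$
Proposition 2 with $D=\frac1{10}\log\ell$ gives
$$\|h\|_1\ge c\sqrt{k_*\log\ell}\,\|\beta\|,\qquad\operatorname{err}(\beta)\le C/\sqrt{\log\ell}.$$
Combining these,
$$\frac c{\sqrt{\log\ell}}\le\frac{\|h\|}{\|\beta\|}\le\operatorname{err}(\beta)\le\frac C{\sqrt{\log\ell}},\qquad\frac{\|h\|_1}{\|h\|}\asymp\sqrt{k_*}\log\ell.$$
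Since $\log\ell\asymp\log\log p$, the theorem follows. ∎

*Proof of Theorem 2.* We use Lemmas 2 and 3 below.

(1) If $A\beta\ge0$, then (9) and (10) give
$$C\ell\sqrt n\|\beta\|_1\ge\langle\mu^*,A\beta\rangle\ge\tfrac13\sum_{i\in I_0}|(A\beta)_i|\ge cn\|\beta\|-C\ell\sqrt n\|\beta\|_1.$$
Thus $\|\beta\|_1\ge c\sqrt{k_*}\|\beta\|$, and a nonzero $\beta$ has at least $c^2k_*$ nonzero entries.

(2) Here $a'\ge3\log n$. Keep the $2k+s$ largest entries. By (3) and $\|\hat\beta\|\le3\sqrt nL$, the discarded entries have $\ell_1$ norm at most
$$3\sqrt nL\,\frac{\sqrt k\,2^{1-a'}}{a'-1}\le Cn\ell^22^{-a'}.$$
The entries of $A$ are at most $\sqrt{2n}$ in absolute value, so every margin changes by $o(1)$.

(3) Apply (11) to the unit ball with $r=\lfloor\ell k_*\rfloor$. For all $\lambda$,
$$\|A^T\lambda\|_\infty\ge M_r(Z^T\lambda)\ge(e_r-C\sqrt{n/r})\|\lambda\|\ge\ell\|\lambda\|/2.$$
By linear programming duality,
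$$\|\tilde\beta\|_1=\max\{\|\lambda\|_1:\lambda\ge0,\ \|A^T\lambda\|_\infty\le1\}\le2\sqrt n/\ell.$$
On the other hand, Proposition 2 gives $\|\hat\beta\|_1\ge c\sqrt{k_*\log\ell}$.

This also proves the statement on margins in Section 1.1. By (1) and Lemma 1, one step changes each margin by at most $C\eta N_t\max_{i,j}|A_{ij}|\le C$. Every iterate with $\mu_t\ne0$ has a margin below one. Hence $\min_i(A\hat\beta)_i\le C$.

(4) By the proof of (1) and $s=o(k_*)$, we have $\|\tilde\beta_{S^c}\|_1\ge c\sqrt{k_*}\|\tilde\beta\|$. By [5, Theorem 2], $\|\tilde\beta_{S^c}\|\le C\|\tilde\beta\|/\ell$. Hence $k_{\rm eff}(\tilde\beta)\ge ck_*\ell^2\ge cn$. ∎

## C Proof of Propositions 1, 2 and 3

### C.1 Technical Lemmas

Let $e_r=\mathbb EM_r(g)$ for $g\sim N(0,I_{p'})$.

**Lemma 2.** *We have*
$$\begin{aligned}
\ell e_r&\le\ell^2+1+\log(k_*/r)&&(1\le r\le k_*),\\
\ell e_r&\le\ell^2+2-(1-5/\ell)\log(r/k_*)&&(k_*\le r\le p'),\\
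\ell e_r&\ge\ell^2-2-\log(r/k_*)&&(k_*\le r\le\ell k_*).
\end{aligned}$$

*Proof.* Define $q_r\ge0$ by $p'\mathbb P(|g|>q_r)=r$. At $z\ge0$, the hazard rate of $|g|$ lies in $[z,z+1]$ and the mean excess is at most $\min(1,1/z)$. From $M_r(g)\le q_r+r^{-1}\sum_j(|g_j|-q_r)_+$ we get
$$e_r\le q_r+\min(1,1/q_r).$$

For $r\le k_*$, integrating the hazard rate gives $\ell(q_r-\ell)\le\log(k_*/r)$. This proves the first bound.

For $r\ge k_*$, it gives $(\ell+1)(\ell-q_r)\ge\log(r/k_*)$. If $q_r\ge\ell/2$, then $\ell/q_r\le2$. Otherwise $\log(r/k_*)\ge\ell^2/4$, so $\ell\le(4/\ell)\log(r/k_*)$. The second bound follows in both cases.

For the third bound, Chernoff's inequality gives $e_r\ge(1-e^{-r/4})q_{2r}$. In the stated range $q_{2r}\ge\ell-1$, and hence $(\ell-1)(\ell-q_{2r})\le\log(2r/k_*)$. ∎

We also need a bound on Gaussian complexity. Suppose $T\subset\mathbb R^d$ has $\ell_1$ radius at most $R_1$ and Euclidean radius at most $R_2$. Splitting the entries of $g$ at a level $z\ge0$, and using $\mathbb E(|g|-z)_+^2\le e^{-z^2/2}$, gives
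$$\Gamma(T)\le zR_1+\sqrt d\,e^{-z^2/4}R_2.\tag{8}$$

**Lemma 3.** *Let $I_0=\{i:1/3\le\mu_i^*\le2/3\}$. Let $\mathcal F$ be a family of at most $p$ bounded subsets of $\mathbb R^n$ that depend only on $A_S$. With high probability, the columns of $A$ have squared norm at most $2n$, and*
$$|I_0|\ge cn,\qquad\sum_ie^{W_i^2/4}\le2n,\qquad\|A^T\mu^*\|_\infty\le C\ell\sqrt n,\tag{9}$$
$$\frac1{|I_0|}\sum_{i\in I_0}|(A\Delta)_i|\ge c\|\Delta\|-C\frac{\|\Delta\|_1}{\sqrt{k_*}}\qquad(\Delta\in\mathbb R^p),\tag{10}$$
$$\sup_{\lambda\in T}\big|M_r(Z^T\lambda)-e_r\|\lambda\|\big|\le C\,\frac{\Gamma(T)+\ell\operatorname{rad}T}{\sqrt r}\qquad(T\in\mathcal F,\ r\le p').\tag{11}$$
*The constants do not depend on $\mathcal F$.*

*Proof.* The column bound and (9) follow from chi-square tails, the law of large numbers, and Hoeffding's inequality for centered sub-Gaussian variables.

For (10), condition on the $W_i$. On $I_0$ we have $1/(3\nu)\le W_i\le1/\nu$, so $\mathbb E|(A\Delta)_i|\ge c\|\Delta\|$. By symmetrization and contraction, the largest deviation of $\sum_{I_0}|(A\Delta)_i|$ from its mean over $\|\Delta\|_1\le1$ has expectation at most $C\sqrt{n\log p}$. This deviation is a $\sqrt n$-Lipschitz function of the Gaussian part of $A$. Gaussian concentration and homogeneity give (10).

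For (11) we use the general matrix deviation inequality, due to Schechtman; see [16, Theorem 11.1.5]. It states that if $F$ is positively homogeneous and subadditive with $F\le K\|\cdot\|$, then
$$\mathbb E\sup_{\lambda\in T}|F(Z^T\lambda)-\mathbb EF(Z^T\lambda)|\le CK\,\Gamma(T).$$
Condition on $A_S$ and take $F=M_r$, $K=r^{-1/2}$. The supremum is $(K\operatorname{rad}T)$-Lipschitz in $Z$. It therefore exceeds its mean by $\sqrt{6\log p}\,K\operatorname{rad}T$ with probability at most $p^{-3}$. A union bound finishes the proof. ∎

From now on we work on this event. The family $\mathcal F$ consists of the unit ball, the set $\{\bar\mu\}$, and the sets $T_m$ of Section C.4. In particular, $\|\mu^*\|\asymp\sqrt n$, and for all $r$ and $\xi$,
$$M_r(Z^T\xi)\le C(\ell+\sqrt{n/r})\|\xi\|,\qquad M_r(b)\le e_r+C\ell/\sqrt r.\tag{12}$$

### C.2 Proof of Proposition 1

*Proof.* Define
$$\varsigma=\frac{\ell\eta'\|\mu^*\|}{a}=o(1),\qquad Y_t=\ell^2-t\varsigma,\qquad\tau_t=t\eta'\|\mu^*\|=a\ell\Big(1-\frac{Y_t}{\ell^2}\Big),$$
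and let $E_t=(\ell/a)\|\lambda_t-\tau_t\bar\mu\|$. We will choose a small constant $\delta\le1/2$ and then a large constant $m_0$. Until the last paragraph of this proof, $c$ and $C$ depend on neither.

Let $t_0$ be the first time with $Y_t\le(1+\delta)^{m_0}$. Then $\tau_{t_0}\le a\ell$, so $t_0\le\sqrt nL/\eta$. For $t\le t_0$ we have $\|\lambda_t\|\le C\tau_t\le L$, and Lemma 1 applies.

A time $t<t_0$ belongs to epoch $m=m(t)\ge m_0$ if $(1+\delta)^m<Y_t\le(1+\delta)^{m+1}$. The epoch index decreases with time, and epoch $m$ has at most $2\delta(1+\delta)^m/\varsigma$ steps. Since $4^{m(0)}\le\ell^{6/\delta}$, (2) shows that for $c_0$ small enough,
$$4^{-m(0)}k_*\ge\max(s,\ell^4),\qquad\frac{N_0+\sqrt sL}{a\sqrt{k_*}}\le\delta\,4^{-m(0)}.\tag{13}$$
We prove by induction that
$$E_t\le\sqrt\delta\,\Big(\frac{1+\delta}2\Big)^{m(t)}\qquad(t<t_0).\tag{14}$$
This holds at $t=0$.

**Step 1: (14) makes $\beta_t$ nearly sparse.** Let $\kappa=4^{-m(t)}$, so that $E_t/\sqrt\kappa\le\sqrt\delta\,Y_t$. For $r\ge\kappa k_*$, (12) and (13) give
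$$M_r(Z^T\lambda_t)\le\tau_te_r+Ca+Ca\sqrt\delta\,Y_t.$$
Lemma 2 and $\log(p'/k_*)\le2\ell^2/3$ give
$$\tau_te_r\le a\big(\ell^2+2+\log(1/\kappa)-Y_t/3\big)-a'\big(\log(r/k_*)\big)_+.$$
For $\delta$ small and $m_0$ large, $C+2+2\log(1/\kappa)+C\sqrt\delta\,Y_t\le Y_t/3$. By (4) and $a\ge1$,
$$|h_t|_{(r)}\le\kappa\,k_*^{-1/2}\min\{1,(k_*/r)^{a'}\}\qquad(r\ge\kappa k_*).$$
These entries sum to at most $C\kappa\sqrt{k_*}$. There are at most $s+\kappa k_*\le2\kappa k_*$ other coordinates. Hence $\Delta_t=\beta_t-\beta^*$ satisfies
$$\|\Delta_t\|_1/\sqrt{k_*}\le\sqrt{2\kappa}\,\|\Delta_t\|+C\kappa.\tag{15}$$

**Step 2: curvature.** Let
$$Q_t=\frac1n\langle\mu^*-\mu_t,A\Delta_t\rangle,\qquad d=\frac1{|I_0|}\sum_{i\in I_0}|(A\Delta_t)_i|.$$
Since $\psi$ is nonincreasing and $1/\rho$-Lipschitz, every summand of $nQ_t$ is nonnegative and $nQ_t\ge\rho\|\mu_t-\mu^*\|^2$. For $i\in I_0$, the summand is at least $z^2/(3+3z)$, where $z=|(A\Delta_t)_i|$. Jensen's inequality gives $Q_t\ge cd^2/(1+d)$.

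As $\kappa\le4^{-m_0}$ is small, (10) and (15) imply $\|\Delta_t\|_1/\sqrt{k_*}\le C\sqrt\kappa\,d+C\kappa$. Using (9), and treating $d\le1$ and $d>1$ separately, we obtain
$$\frac1n\langle\mu^*,A\Delta_t\rangle\le C\sqrt\kappa\,d+C\kappa\le\frac{Q_t}2+C\kappa.\tag{16}$$

**Step 3: closing the induction.** Suppose (14) holds for all $t<T$, where $T\le t_0$, and let $1\le T'\le T$. We have
$$\eta'\sum_{t<T'}\langle\mu_t,A\beta^*\rangle=\langle\theta_{T'},\beta^*\rangle\le C\sqrt sL.$$
Thus (6) becomes
$$N_{T'}+n\eta'\sum_{t<T'}Q_t\le N_0+C\sqrt sL+\eta'\sum_{t<T'}\langle\mu^*,A\Delta_t\rangle.$$
Insert (16) and (13), and note that $n\eta'\asymp a\varsigma\sqrt{k_*}$. Summing over the epochs gives, with $i=m(T'-1)$,
$$\frac{N_{T'}}{a\sqrt{k_*}}+\varsigma\sum_{t<T'}Q_t\le C\delta(1+\delta)^i4^{-i}.\tag{17}$$
By Cauchy–Schwarz, the times $t<T$ in epoch $i$ contribute at most $C\delta(1+\delta)^i2^{-i}$ to $\varsigma\sum_t\sqrt{Q_t}$. Therefore
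$$E_T\le C\varsigma\sum_{t<T}\sqrt{Q_t}\le C\delta\Big(\frac{1+\delta}2\Big)^{m(T-1)}.$$
If $C\sqrt\delta\le1$, this proves (14) at any $T<t_0$, and it gives $E_{t_0}\le1$.

Finally, $|\tau_{t_0}-a\ell|\le Ca/\ell$, and (17) bounds $N_{t_0}$. ∎

### C.3 Proof of Proposition 2

*Proof.* Let $b'$ be an independent standard Gaussian vector in $\mathbb R^{p'}$. Obtain $A'$ from $A$ by replacing $Z$ with $Z+\bar\mu(b'-b)^T$. Then $A'$ has the law of $A$, has the same $W_i$, and is independent of $b$. It is therefore independent of $\mathcal B$.

With high probability $\|b-b'\|_\infty\le C\ell$. The hazard rate bound gives $\mathbb E|J|\le k_*e^{(\ell+1)\sqrt\ell}$, so also $|J|\le k_*e^{2\ell^{3/2}}$ with high probability. Apply (8) on $J$ with $z=2\ell^{3/4}$, and use $\mathbb E\|g\|_\infty\le C\ell$ on $J^c$. This gives
$$\Gamma(\mathcal B)\le C\sqrt{k_*}\,\ell^{3/4}\log^2\ell\le\sqrt n\,\ell^{-1/5}.$$

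Let $\vartheta$ be the angle between $\beta$ and $u$, and let $\zeta=A'(\beta/\|\beta\|-u\cos\vartheta)$. With $h=\beta_{S^c}$,
$$\frac{(A\beta)_i}{\|\beta\|}=W_i\cos\vartheta+\zeta_i+\bar\mu_i\frac{\langle b-b',h\rangle}{\|\beta\|}.\tag{18}$$
The last term is zero when $W_i\ge1/\nu$. It is always at most $C\|h\|_1/(\sqrt{k_*}\|\beta\|)$.

Let $I$ be $I_+=[1/\nu,1/\nu+1]$ or one of the intervals $(-\infty,-B]$ with integer $1\le B\le\log\ell$. Let $z\in\{0,\,1+2/\nu\}$. We claim that with high probability, for all such $I,z$ and all $\beta/\|\beta\|\in\mathcal B$,
$$\frac1n\#\Big\{i:W_i\in I,\ \zeta_i\le\frac1{2\nu}-z\Big\}\ge\mathbb P(W\in I)\,\mathbb P(g\sin\vartheta\le-z)-\ell^{-1/10}.\tag{19}$$
To see this, let $\chi$ equal one below $-z$, zero above $1/(2\nu)-z$, and be linear in between. Condition on $b$. By symmetrization and contraction, the largest deviation of $n^{-1}\sum_i\mathbf 1\{W_i\in I\}\chi(\zeta_i)$ from its mean over $\mathcal B$ has expectation at most $C(1+\Gamma(\mathcal B))/\sqrt n\le C\ell^{-1/5}$. Markov's inequality and a union bound over the $O(\log\ell)$ pairs $(I,z)$ prove (19).

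Now suppose $\|\mu(\beta)\|_1\le ne^{-D}$. At most $2ne^{-D}$ samples have margin below $1/2$, and $\ell^{-1/10}\le e^{-D}$. So whenever the product of probabilities in (19) exceeds $3e^{-D}$, some sample counted there has margin at least $1/2$. We use this three times, with $D_*$ large.

First take $I=I_+$ and $z=1+2/\nu$. By (18), every counted sample has negative margin. The product is therefore at most $3e^{-D}$, which forces $\sin\vartheta\le C/\sqrt D$.

Next take $I=I_+$ and $z=0$. Some $W_i\in I_+$ satisfies
$$\frac1{2\|\beta\|}\le W_i\cos\vartheta+\frac1{2\nu}.$$
Hence $\|\beta\|\ge c$ and $\cos\vartheta>-1/2$. Since $\sin\vartheta$ is small, $\cos\vartheta\ge1/2$ and $\operatorname{err}(\beta)\le C/\sqrt D$.

Finally take $I=(-\infty,-B]$ and $z=0$, with $B=\lfloor c'\sqrt D\rfloor$. Assumption 1 gives $\mathbb P(W\le-B)\ge ce^{-CB^2}$, which exceeds $6e^{-D}$ for small $c'$. Thus
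$$0\le-\frac B2+\frac1{2\nu}+\frac{C\|h\|_1}{\sqrt{k_*}\|\beta\|},$$
which is the last claim. ∎

### C.4 Proof of Proposition 3

*Proof.* For $t\ge t_0$, let $P_t=(\ell/a)(\|\lambda_t\|-\|\lambda_{t_0}\|)$. This sequence is nondecreasing, with increments below one. Let $t_m$ be the first $t\ge t_0$ with $P_t\ge m$, and put $t_m=\infty$ if there is none. *Window $m$* consists of the finite times $t_m\le t\le t_{m+1}$.

We consider only $m\le\log\ell$, and Step 5 shows that these windows cover all $t\ge t_0$. In window $m$,
$$\|\lambda_t\|=a\ell+a(m+O(1))/\ell\le2a\ell\le L,\tag{20}$$
so Lemma 1 applies.

**Step 1: motion within a window.** For $D\ge1$, put
$$K(D)=\{\xi\in\mathbb R^n:\|\xi\|_1\le\sqrt{k_*D},\ \|\xi\|\le e^D/\ell\}.$$
By (8) with $z=2\sqrt D$, we have $\Gamma(K(D))\le C\sqrt{k_*}\,D$. We claim that there is a constant $C_0$ such that, for $t$ in window $m$,
$$\xi:=\lambda_t-\lambda_{t_m}\in C_0a\,K(D)\tag{21}$$
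in each of two cases:

- (i) $D=\log\ell$;
- (ii) $\|\mu_i\|_1\ge ne^{-D}$ for all $t_m\le i<t$.

Since $\xi\ge0$ and $\lambda_{t_m}\ge\lambda_{t_0}\ge0$ entrywise,
$$\|\xi\|^2+2\langle\xi,\lambda_{t_0}\rangle\le\|\lambda_t\|^2-\|\lambda_{t_m}\|^2\le8a^2,$$
and both terms on the left are nonnegative. So $\|\xi\|\le3a$, and Proposition 1 gives $\langle\xi,\mu^*\rangle\le Ca\sqrt{k_*}$.

For $B\ge1$, checking the three branches of $\psi$ shows that
$$1\le\nu W_i+(1+\nu B)\mu_i^*+\nu(|W_i|-B)_+.$$
Multiply by $\xi_i$ and sum over $i$. The first term gives $\langle\theta_t-\theta_{t_m},\beta^*\rangle\le C\sqrt sL\le a\sqrt{k_*}$. For the last term, use Cauchy–Schwarz, (9) and $(|W_i|-B)_+^2\le4e^{(W_i^2-B^2)/4}$. We obtain
$$\|\xi\|_1\le CaB\sqrt{k_*}+C\sqrt n\,e^{-B^2/8}\|\xi\|.\tag{22}$$

In case (i), $B=\sqrt{8D}$ gives (21). In case (ii), $\|\mu_i\|\le\|\mu_i\|_1^{1/2}\le e^{D/2}\|\mu_i\|_1/\sqrt n$, so $\|\xi\|\le e^{D/2}\|\xi\|_1/\sqrt n$. Taking $B=C\sqrt D$ absorbs the last term of (22) into the left side. Then $\|\xi\|_1\le Ca\sqrt{k_*D}$ and $\|\xi\|\le Cae^D/\ell$, which proves (21).

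By Proposition 1, we may also assume that $\lambda_{t_0}\in T_{-1}:=a\ell\bar\mu+C_0aK(1)$.

Let $\omega=2-3/(2a)\in[1/2,2]$, and let $C_1$ be a large constant chosen in Step 4. Let $m_1$ be the first $m\ge0$ with $C_1e^{m/\omega}>\frac1{10}\log\ell$. Define
$$D_m=\begin{cases}C_1e^{m/\omega},&m<m_1,\\ \log\ell,&m\ge m_1,\end{cases}\qquad\Sigma_m=\sum_{i=0}^mD_i,\qquad T_m=T_{m-1}+C_0aK(D_m).$$
The sets $T_m$ depend only on $A_S$. They lie within distance $Ca\log\ell$ of $a\ell\bar\mu$, and
$$\Gamma(T_m)+\ell\operatorname{rad}T_m\le Ca\sqrt{k_*}\,\Sigma_m.$$
For $m<m_1$ we have $\Sigma_m\le3D_m\le\log\ell$.

**Step 2: the sorted weights.** Suppose $t$ is in window $m$ and $\lambda_t\in T_m$. Let $k'=\kappa k_*$ be an integer with $1\le\kappa\le\ell$ and $\Sigma_m\le C\sqrt\kappa$. By (11),
$$\big|M_r(Z^T\lambda_t)-e_r\|\lambda_t\|\big|\le Ca\qquad(r\ge k').$$
Lemma 2 and (20) now give
$$M_r(Z^T\lambda_t)\le a(\ell^2+m-\log\kappa+C)-a'\log(r/k'),$$
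$$M_{k'}(Z^T\lambda_t)\ge a(\ell^2+m-\log\kappa-C).$$
Apply (4), together with Jensen's inequality for the lower bound. For $r\ge k'$,
$$|h_t|_{(r)}\le\frac1{\sqrt{k_*}}\Big(\frac{e^{m+C}}\kappa\Big)^a\Big(\frac{k'}r\Big)^{a'},\qquad M_{k'}(h_t)\ge\frac1{\sqrt{k_*}}\Big(\frac{e^{m-C}}\kappa\Big)^a.\tag{23}$$

**Step 3: the power law and membership in $\mathcal B$.** Suppose $t$ is in window $m$, $\lambda_t\in T_m$ and $\Sigma_m\le C\log\ell$. Use (23) with $k'=\lceil k_*\log^2\ell\rceil$. Since $M_{k'}(h_t)\le\|h_t\|/\sqrt{k'}$, we get $h_t\ne0$ and
$$|h_t|_{(r)}\le e^{Ca}\frac{\|h_t\|}{\sqrt{k'}}\Big(\frac{k'}r\Big)^{a'}.$$
Because $a'-1/2\ge a/4$, replacing $k'$ by a large constant multiple $k$ absorbs the factor $e^{Ca}$. This proves (3). It also gives $\|\beta_t\|_1\le C\sqrt k\|\beta_t\|$, which implies the first $\ell_1$ constraint in $\mathcal B$.

For the second constraint, divide the coordinates outside $J\cup S$ into three groups.

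- Those whose rank in $|h_t|$ exceeds $ke^{\ell/4}$ have total mass at most $Ce^{-\epsilon\ell/8}\sqrt k\|h_t\|$, by (3).
- Among the others, consider those with $|\theta_{t,j}|\le a\ell(\ell-1)$. By (4) and (23), each has $|h_{t,j}|\le k_*^{-1/2}e^{-a\ell}\le e^{-\ell/2}M_{k'}(h_t)$. Their total mass is at most $Ce^{-\ell/4}\sqrt k\|h_t\|$.
- Each remaining coordinate has $|(Z^T(\lambda_t-a\ell\bar\mu))_j|\ge a\ell(\sqrt\ell-1)$. If there are $r\ge1$ of them, (12) gives $\ell^{3/2}\le C(\ell+\sqrt{n/r})\log\ell$, so $r\le Ck_*\log^2\ell/\ell$. Their total mass is at most $\sqrt r\|h_t\|$.

The coordinates in $S$ add at most $\sqrt s\|\beta_t\|$. The total is below $\sqrt{k_*}\,\ell^{-1/4}\|\beta_t\|$, so $\beta_t/\|\beta_t\|\in\mathcal B$.

**Step 4: $\lambda_t\in T_m$ throughout window $m$.** We use induction on $m$, so $\lambda_{t_m}\in T_{m-1}$. For $m\ge m_1$, the claim follows from case (i) of Step 1.

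For $m<m_1$, write $D=D_m$. By case (ii), it suffices to show that $\|\mu_t\|_1\ge ne^{-D}$ for $t_m\le t<t_{m+1}$. Suppose $t$ is the first time at which this fails. Case (ii) still gives $\lambda_t\in T_m$. If $C_1\ge D_*$, Step 3 and Proposition 2 apply. Since $\|h_t\|\le\|\beta_t\|\operatorname{err}(\beta_t)$, they give
$$\|h_t\|_1\ge cD\sqrt{k_*}\,\|h_t\|,\qquad\|h_t\|_1\ge c\sqrt{k_*D}.$$
By the first inequality, for a small constant $c'$ the largest $k'=\lfloor c'D^2k_*\rfloor$ entries carry at most half of $\|h_t\|_1$.

For $C_1$ large we have $k'\ge k_*$. Also $\Sigma_m\le3D$, so (23) applies with $\kappa\asymp D^2$. Summing its upper bound over $r>k'$ yields
$$c\sqrt D\le C\kappa^{1-a}e^{a(m+C)},\qquad\text{hence}\qquad D^{2a-3/2}\le e^{a(m+C)}.$$
Since $2a-3/2=a\omega$, this says that $D\le e^{2C}e^{m/\omega}$. None of the constants in this step depends on $C_1$. Choosing $C_1>e^{2C}$ gives a contradiction.

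**Step 5: only boundedly many windows follow $m_1$.** Let $m=m_1+R\le\log\ell$ with $R\ge1$, and suppose $t_m<\infty$. By (5), (21) and Proposition 1,
$$N_{t_m}\le Ca\sqrt{k_*}\Big(1+\sum_{i<m}\sqrt{D_i}\Big)\le CaR\sqrt{k_*\log\ell}.$$
Since $\Sigma_m\le3R\log\ell$, we may use (23) with $k'=\lceil k_*R^2\log^2\ell\rceil$. The definition of $m_1$ gives $e^{am_1}\ge e^{-Ca}(\log\ell)^{2a-3/2}$. Therefore
$$N_{t_m}\ge k'M_{k'}(h_{t_m})\ge\sqrt{k_*}\,(R\log\ell)^{2-2a}e^{a(m-C)}\ge\sqrt{k_*\log\ell}\;R^{2-2a}e^{a(R-C)}.$$
Comparing the two bounds and taking $a$-th roots gives $e^R\le CR^2$.

Choose a constant $R_0$ that violates this inequality. Since $m_1=O(\log\log\ell)$, we have $m_1+R_0\le\log\ell$, and so $t_{m_1+R_0}=\infty$. Every $t\ge t_0$ thus lies in a window $m<m_1+R_0$, where $\Sigma_m\le C\log\ell$. Equation (20) and Steps 3 and 4 give all the claims of the proposition. ∎
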